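# Deterministic Global Optimization using Monotone Increasing Resolution of Quantization

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we prove that a monotone increasing resolution of quantization can by itself turn gradient descent into a global optimizer. The rounding is deterministic, no noise is injected, and no white noise hypothesis is made. Take any nonincreasing learning rate that starts small, tends to zero and is not summable. We construct one nondecreasing sequence of integer resolutions that works for every smooth objective with a given Lipschitz bound and every initial point in a normalized box. The objective converges to its global minimum on the box along a fixed set of times of density one. We also show that nested grids, such as powers of two, never achieve this, and that the exceptional times cannot be removed. In each fixed dimension $n\ge2$, a number of bits polynomial in $1/\varepsilon$ is necessary and sufficient for accuracy $\varepsilon$.

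## 1 Introduction

Quantization is usually studied as a source of error in learning. Convergence analyses bound its effect and arrive at an accuracy floor (Li et al., 2017; Nikdan et al., 2026). Seok and Kim (2021) proposed the opposite view: if the resolution increases suitably with time, the quantization error should carry the iterate to a global minimum, as the noise does in diffusion annealing (Geman and Hwang, 1986; Chiang et al., 1987).

Their theorem is conditional. It assumes a stochastic differential equation suggested by the white noise hypothesis, and later developments keep that hypothesis (Seok and Cho, 2022, 2023). Rigorous annealing theorems for discrete iterations use a source of randomness (Gelfand and Mitter, 1991; Maryak and Chin, 2008). To our knowledge, it has remained open whether any increasing resolution makes the actual, deterministically rounded iteration a global optimizer.

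We answer this question affirmatively. The mechanism is arithmetic. Raising the resolution from $Q$ to $Q+m$ pulls the weight toward the coarse grid of resolution $m$, however large $Q$ is. We show that these pulls can realize every order-preserving map of a finite set, and can compare a partial derivative with a threshold. These two operations suffice for a global search, although each coordinate sees only its own partial derivative and the weight is the only memory.

Rounded linear systems (Baier et al., 2020) and online gradient descent (Chatziafratis et al., 2019) are known to simulate computations. In those works the program is encoded in the matrix or in the losses. Here the objective is arbitrary and unknown, the learning rate is prescribed, and only a monotone sequence of integers is designed.

## 2 Fundamental Definitions and Formulation of the Learning Equation

Throughout, $\|\cdot\|$ is the maximum norm, and floors act on each coordinate.

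**Definition 1.** The quantization at resolution $Q\in\mathbf Z^+$ is
$$R_Q(x)=\frac1Q\left\lfloor Qx+\frac12\right\rfloor .$$
A *schedule* is a nondecreasing sequence of positive integers $Q_0\le Q_1\le\cdots$, fixed in advance.

**Assumption 1.** The search domain is $B=I_1\times\cdots\times I_n$, where $I_i=[a_i,b_i]$ and
$$0<a_1<b_1<a_2<\cdots<a_n<b_n<\tfrac12 .$$

Any compact box with nonempty interior takes this form after a dilation and a translation. This amounts to fixing the scale and zero point of the quantizer once. Some normalization of this kind is needed, because rounding preserves inequalities such as $x_1\ge0$ and $x_1\le x_2$.

**Assumption 2.** We are given $L>0$ and a nondecreasing function $\omega\ge0$ with $\omega(r)\to0$ as $r\to0$. For some $H>0$, the objective belongs to the class $\mathcal F_H$ of functions $f\in C^1(\mathbf R^n)$ satisfying
$$\|\nabla f(x)\|\le L,\qquad \|\nabla f(x)-\nabla f(y)\|\le H\,\omega(\|x-y\|).$$

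The standard case is $\omega(r)=r$. The single choice $\omega(r)=1/\log(e+1/r)$ covers all Hölder continuous gradients. Lipschitz continuity of $f$ alone cannot suffice. The iterates are rational, and a nonconstant Lipschitz function can be locally constant around every rational point.

We write $f^*=\min_Bf$ and study the learning equation
$$w_{t+1}=R_{Q_{t+1}}\big(w_t-\alpha_t\nabla f(w_t)\big),\qquad w_0\in B\cap Q_0^{-1}\mathbf Z^n. \tag{1}$$
This is the first form of equation (4) in Seok and Kim (2021), in which the updated weight is quantized. When $Q_t$ divides $Q_{t+1}$, it coincides with quantizing only the update.

Put $m_t=Q_{t+1}-Q_t$ and $\kappa_t=\alpha_tQ_{t+1}$. Since $Q_tw_t$ is an integer vector, (1) is equivalent to
$$Q_{t+1}w_{t+1}=Q_tw_t+\left\lfloor m_tw_t-\kappa_t\nabla f(w_t)+\tfrac12\right\rfloor . \tag{2}$$
For $m_t>0$, this reads
$$w_{t+1}=\frac{Q_t}{Q_{t+1}}\,w_t+\frac{m_t}{Q_{t+1}}\,R_{m_t}\Big(w_t-\frac{\kappa_t}{m_t}\nabla f(w_t)\Big). \tag{3}$$
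Thus each step averages the weight with a quantized gradient step whose resolution is the *increment* $m_t$. Monotonicity of the schedule places no restriction on the order of the increments.

## 3 Deterministic Analysis

### 3.1 Analysis of the Quantization

**Theorem 1.** *Let $\alpha_t>0$ be nonincreasing, with*
$$\alpha_t\to0,\qquad \sum_t\alpha_t=\infty,\qquad 2L\alpha_0Q_0<1 .$$
*There are a schedule $Q_t\uparrow\infty$ and a set $\mathcal T\subset\mathbf N$ of natural density one, depending only on $B,L,\omega,Q_0$ and $(\alpha_t)$, with the following property. For every $H$, the iterates (1) lie in $B$ at all times in $\mathcal T$, and*
$$\lim_{t\to\infty,\ t\in\mathcal T}\ \sup_{f\in\mathcal F_H,\ w_0}\big(f(w_t)-f^*\big)=0 .$$
*Moreover, $\frac1T\sum_{t<T}f(w_t)\to f^*$. If $f$ has a unique minimizer $x^*$ in $B$, the empirical distribution of the iterates converges weakly to the point mass at $x^*$.*

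There is no genericity condition and no exceptional initial point. The scheduler does not know $H$ and never observes the iterates. For a fixed accuracy, the learning rate may also be constant.

**Theorem 2.** *For all $\varepsilon,H>0$ and $Q_0$, there is $\bar\alpha>0$ with the following property. For each constant learning rate $\alpha\in(0,\bar\alpha]$, there are a schedule and a time $T$ such that $w_t\in B$ and $f(w_t)\le f^*+\varepsilon$ for all $t\ge T$, all $f\in\mathcal F_H$ and all $w_0$.*

The next theorem shows that three features of Theorem 1 are unavoidable.

**Theorem 3.** *Let $\omega(r)=r$. Fix $H$, $w_0$, a schedule and a nonincreasing sequence $\alpha_t\ge0$. Suppose that $\liminf_tf(w_t)\le f^*$ for every $f\in\mathcal F_H$. Then:*

*(a) $\displaystyle\sum_{t:\ Q_t\nmid Q_{t+1}}1/Q_{t+1}=\infty$;*

*(b) $\alpha_t\to0$;*

*(c) some $f\in\mathcal F_H$ has $\limsup_tf(w_t)>f^*$.*

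Part (a) excludes all nested schedules, including the powers of two used by Seok and Kim (2021). This does not contradict their conditional theorem. It shows that its conclusion does not transfer to (1) with those schedules.

Our schedule also does not produce white noise. The weight moves only when the resolution increases, and $\sum Q_{t+1}^{-2}$ over those steps is finite. Independent centered errors of that size would have a convergent sum. The search depends on the errors being correlated.

Finally, we bound the number of bits, which is $\log_2Q_T$ per coordinate up to a constant.

**Theorem 4.** *Let $\omega(r)=r$, and fix $B,L,H,Q_0$. The following hold for all sufficiently small $\varepsilon$, with constants $C,c>0$ independent of $\varepsilon$.*

*(a) Let $\alpha_t=\alpha_0(t+1)^{-p}$, where $0<p\le1$ and $0<2L\alpha_0Q_0<1$. There are a schedule and a time $T$ such that $w_T\in B$ and $f(w_T)\le f^*+\varepsilon$ for all $f\in\mathcal F_H$ and all $w_0$, and*
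$$\log T+\log Q_T\le C\varepsilon^{-c_n}.$$
*The exponent $c_n$ depends only on $n$.*

*(b) For any learning rates, schedule and initial point, if $f(w_T)\le f^*+\varepsilon$ for all $f\in\mathcal F_H$, then*
$$\log\min\{T+1,Q_T\}\ge c\,\varepsilon^{-(n-1)/2}.$$

For $n\ge2$, the best worst-case error at a given horizon $T$ therefore lies between two negative powers of $\log T$. All proofs are in the Appendix.

### 3.2 Scheduler Function

The scheduler is assembled from three operations.

- **Hold.** Keep $Q_t$ constant. The gradient step is below the rounding threshold, so the weight stays fixed while the learning rate decays.
- **Move.** Run through several arithmetic progressions of resolutions. By (3), this applies a composition of coarse roundings, which can be any prescribed order-preserving map.
- **Read.** Place the weight very near a cell boundary of a coarse grid. The gradient decides on which side it leaves.

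The leading digits of a coordinate determine where the gradient is evaluated, and its trailing digits serve as memory.

**Algorithm 1: Scheduler for Theorem 1.** For $k=1,2,\dots$:

1. Form the search program of Lemma 5 for accuracy $1/(k+1)$ and class $\mathcal F_k$.
2. Hold until the learning rate is small and nearly constant over a sufficiently long window.
3. Translate the program into increasing resolutions by Lemmas 3 and 4, and append them to the schedule.

## 4 Numerical Example

We give one exact computation to illustrate the Move operation. Let $n=1$, $Q_0=8$, $w_0=1/8$ and $L\alpha_t\le1/2000$. Take four increments of $5$, followed by four increments of $3$. For every $f$ with $|f'|\le L$, equation (2) gives
$$\frac18\to\frac2{13}\to\frac3{18}\to\frac4{23}\to\frac5{28}\to\frac6{31}\to\frac7{34}\to\frac8{37}\to\frac9{40}.$$
The weight is drawn first toward $1/5$ and then toward $1/3$. It rises from $0.125$ to $0.225$ even for $f(x)=Lx$, although each grid is finer than the previous one.

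## 5 Conclusion

A monotone increasing resolution yields global optimization under deterministic rounding, with one schedule for a whole class of objectives. The effect comes from the increments of the resolution, and it disappears on nested grids.

The construction uses exact gradients and is not a practical training method. Theorem 4(b) shows that, for $n\ge2$, no schedule with the same worst-case guarantee can be fast. Our exponent $c_n$ grows exponentially with $n$, and the optimal exponent remains open.

## Appendix: Supplementary Information

Replacing $(f,\alpha_t)$ by $(f/L,L\alpha_t)$, we assume $L=1$. A *run* is a finite, strictly increasing list of resolutions that starts at the current one. Its number of steps is less than its final resolution. No run below depends on $f$ or on the iterate.

When we discuss one coordinate, $w_t$ denotes that coordinate and $g_t\in[-1,1]$ denotes the corresponding partial derivative. By (1),
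$$|w_{t+1}-w_t|\le(\tfrac12+\kappa_t)/Q_{t+1}. \tag{4}$$

### A.1 Holding and Moving the Weight

**Lemma 1.** *(a) If $m_t=0$ and $\kappa_t<1/2$, then $w_{t+1}=w_t$.*

*(b) Let $y\in m^{-1}\mathbf Z$ and $m|w_s-y|\le\frac12-\mu$. If $m_t=m$ and $\kappa_t<\mu$ for $s\le t<s'$, then $Q_t(w_t-y)$ is constant for $s\le t\le s'$.*

*Proof.* In (a), the floor in (2) is zero. In (b), the floor equals $my$ whenever $m|w_t-y|\le\frac12-\mu$. Then $Q_{t+1}(w_{t+1}-y)=Q_t(w_t-y)$, so the inequality persists. ∎

Let $G_D=D^{-1}\mathbf Z\cap(0,\frac12)$. The rounding $R_m(x)$ is a *tie* if $mx\in\mathbf Z+\frac12$.

**Lemma 2.** *Let $D\ge4$ be even, let $X\subset G_D$, and let $\varphi:X\to G_D$ be nondecreasing. On $X$, the map $\varphi$ is a composition of at most $2D^2$ roundings, each of resolution at most $2D^2$. No tie occurs, and all intermediate points lie in $(0,\frac12)$.*

*Proof.* For $\sigma=\pm1$ and an integer $1\le p<D/2$, define the *tail shift*
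$$k/D\mapsto(k+\sigma\mathbf 1_{k\ge p})/D .$$
Consider points of $G_D$ whose images also lie in $G_D$. We claim that the shift is realized on them by the resolutions
$$2pD-\sigma;\qquad (D+1)D,\ (D-1)D,\ \dots,\ 3D;\qquad 2D;\qquad 2D-\sigma;\qquad D.$$

If $x\in G_N$, the unique nearest integer to $(N-\sigma)x$ is $Nx$. Hence
$$R_{N-\sigma}(x)=x+\frac{\sigma x}{N-\sigma}. \tag{5}$$
The first rounding therefore displaces $k/D$ by $\sigma u_k/((D+1)D)$, where
$$u_k=\frac{(D+1)k}{2pD-\sigma}.$$
We have $0<u_k<\frac12$ for $k<p$, and $\frac12<u_k<D$ for $k\ge p$. The denominator is odd, so $u_k$ is not a half-integer.

After the second rounding, the point has the form
$$\frac{k+\sigma e/j}{D},\qquad e=0\ \text{ if }k<p,\qquad e\in\{1,\dots,j-1\}\ \text{ if }k\ge p,$$
with $j=D+1$. This form persists as $j$ decreases through $D-1,D-3,\dots,3,2$. Indeed, consecutive values satisfy $j'/j>\frac12$, so $\frac12<j'e/j<j'-\frac12$ when $e\ne0$. No tie occurs because $j$ is odd.

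At $j=2$, the points with $k\ge p$ are halfway to their targets, and the others are at their original positions. By (5), $R_{2D-\sigma}$ moves every point in direction $\sigma$ by a positive amount less than $1/(2D)$. Then $R_D$ completes the shift. This uses $D/2+4\le2D$ roundings, and no point leaves $(0,\frac12)$.

It remains to write $\varphi$ as a composition of tail shifts. Describe the ordered points by their successive gaps, measuring the first gap from zero. A tail shift changes any chosen positive gap by $\pm1/D$ and leaves the other gaps unchanged. First reduce the gaps that exceed their target values, and then enlarge those that fall short. The first gap stays positive, and the total never exceeds the larger of its initial and final values. So all points stay in $G_D$. Fewer than $D$ shifts are used. ∎

From now on, put
$$\delta=\frac1{16D^4},\qquad \Gamma=(9D^4)^{2D^2}.$$

**Lemma 3.** *In the setting of Lemma 2, there is a run from any resolution $Q$ to a resolution at most $\Gamma Q$ with the following property. If $\kappa_t<1/(8D^2)$ throughout, a coordinate that starts within $\delta$ of $x\in X$ ends within $\delta$ of $\varphi(x)$.*

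*Proof.* We simulate the roundings of Lemma 2 in order. Suppose the next one is $y=R_m(x')$, and the coordinate $w$ is within $\delta$ of $x'$. The denominator of $x'$ is at most $2D^2$ and there is no tie. Thus $m|x'-y|\le\frac12-\frac1{4D^2}$, and so $m|w-y|\le\frac12-\frac1{8D^2}$.

Use the increment $m$ until the resolution has grown by a factor of at least $8D^4$. The actual factor is at most $9D^4$. By Lemma 1(b), the coordinate is then within $\delta$ of $y$. ∎

### A.2 Reading the Gradient

The next lemma returns a definite bit in every coordinate, even when the derivative is close to the threshold.

**Lemma 4.** *Let $P,q$ be positive integers, $D=8qP$ and $\theta\in q^{-1}\mathbf Z\cap[-1,1]$. Suppose $X\cup(X+1/P)\subset G_P$, and let $\varphi$ be a nondecreasing map from this union to $G_P$. Suppose $0<\alpha\le1$ and*
$$\Gamma^3\sqrt{\alpha Q}\,\log(e/\alpha)\le1. \tag{6}$$
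*There is a run from $Q$ to some $Q'\le\Gamma^2\sqrt{Q/\alpha}$ with the following property.*

*Assume that $\alpha_t\in[(1-1/q)\alpha,\alpha]$ throughout, and that each coordinate $i$ starts within $\delta$ of some $v_i\in X$. Then it ends within $\delta$ of $\varphi(v_i+\xi_i/P)$ for some $\xi_i\in\{0,1\}$. Moreover:*

- *$\xi_i=1$ if $\partial_if\le\theta-2/q$ on the cube $v+[0,1/P]^n$;*
- *$\xi_i=0$ if $\partial_if>\theta+2/q$ on that cube.*

*Proof.* The run has five phases. The bounds on its resolutions do not involve the iterate. The bound on $Q'$, together with (6), gives
$$\kappa_t\le\alpha Q'\le1/\Gamma, \tag{7}$$
which justifies every use of Lemmas 1 and 3 below.

Fix a coordinate $i$, and put
$$x=v_i+\frac1{2P},\qquad E_t=Q_t(w_t-x).$$
If $m_t$ is an odd multiple of $P$, then $m_tx$ is a half-integer, and (2) becomes
$$E_{t+1}-E_t=\tfrac12+\left\lfloor m_tE_t/Q_t-\kappa_tg_t\right\rfloor . \tag{8}$$

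*Phase 1: set the threshold.* Apply Lemma 3 to the translation of $X$ by $1/(2P)+\theta/(8P)$. Call the resulting resolution $\widehat Q$, and put $A=\widehat Q/(8P)$. Since $8D^4\le\widehat Q\le\Gamma Q$, we have $A\ge1$. Since $8P\delta\le1/q$, we also have
$$|E_t-A\theta|\le A/q. \tag{9}$$

*Phase 2: contract.* Define $Q_*=\sqrt{PA/\alpha}$ and $\kappa_*=\alpha Q_*$. From the definitions and (6),
$$PA=\kappa_*Q_*,\qquad \widehat Q\le Q_*\le\sqrt{\Gamma Q/\alpha},\qquad \kappa_*\log(e/\alpha)\le\Gamma^{-2}. \tag{10}$$
Use the increment $2P$ until the resolution is at least $Q_*$. Initially $2P|w_t-x|\le3/8$, so Lemma 1(b) shows that $E_t$ is unchanged.

*Phase 3: compare.* Take $\lceil6A\rceil\le7A$ steps with increment $P$. The resolution stays in $[Q_*,(1+9\kappa_*)Q_*]$. Therefore $A_t=\alpha_tQ_tQ_{t+1}/P$ satisfies $|A_t-A|\le A/q$.

The argument of the floor in (8) is $(P/Q_t)(E_t-A_tg_t)$. While $|E_t|\le6A$, its absolute value is at most $8\kappa_*<1$, and so
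$$E_{t+1}-E_t=\begin{cases}+\frac12,&E_t\ge A_tg_t,\\-\frac12,&E_t<A_tg_t.\end{cases}$$
Initially $|E_t|\le2A$, so $|E_t|\le6A$ holds throughout the phase. Hence $|w_t-x|\le6\kappa_*/P$ in every coordinate, and the iterate stays in $v+[0,1/P]^n$.

Suppose $g_t\le\theta-2/q$ throughout. Then $A_tg_t\le A\theta-A/q$. By (9) and induction, every change is $+\frac12$, and the final value of $E_t$ is positive. Likewise, if $g_t>\theta+2/q$ throughout, the final value is negative.

*Phase 4: remove any ambiguity.* Reindex time so that this phase starts at $t=0$. Take $J=\lceil Q_*/(8P)\rceil\le Q_*/(4P)$ steps. At step $t$, let $m_t$ be the least odd multiple of $P$ with
$$m_t\ge\frac{10P\kappa_*Q_t}{t+1}.$$
Then $Q_{t+1}\le(1+10P\kappa_*/(t+1))Q_t+2P$. Since $J\le1/\alpha$, (10) gives
$$Q_J\le(2Q_*+2PJ)\,e^{10P\kappa_*(1+\log J)}\le4Q_* .$$
In particular, $\kappa_t\le4\kappa_*$.

If $|E_t|\ge(t+1)/(2P)$, then $|m_tE_t/Q_t|\ge5\kappa_*>\kappa_t$. By (8), $E_t$ then keeps its sign and $|E_t|$ grows by at least $\frac12$, whatever the gradient is.

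Now $E_0\in(2P)^{-1}\mathbf Z$. If $E_0\ne0$, the preceding observation applies at $t=0$. If $E_0=0$, then $|E_1|\ge\frac12$ by (8). In both cases, induction gives $|E_t|\ge t/2$ for all $t\le J$. A nonzero initial sign is preserved.

Combining this lower bound with (4), we obtain
$$\frac1{64P}\le|w_J-x|\le\frac{6\kappa_*}P+\frac J{Q_*}\le\frac1{2P}.$$
Set $\xi_i=1$ if $E_J>0$, and $\xi_i=0$ otherwise.

*Phase 5: store the bit.* The point $y=v_i+\xi_i/P$ satisfies $P|w_J-y|\le\frac12-\frac1{64}$. Use the increment $P$ until the resolution has grown by a factor of at least $8D^4$. By Lemma 1(b), the coordinate is then within $\delta$ of $y$. Finally, apply Lemma 3 to $\varphi$. The last resolution is at most $36D^4\Gamma Q_*\le\Gamma^2\sqrt{Q/\alpha}$. ∎

During these runs, each coordinate either moves monotonically toward a point of $(0,\frac12)$ or stays in $[v_i,v_i+1/P]$. All iterates in our constructions therefore lie in $[0,\frac12]^n$.

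### A.3 Global Search with Ordered Registers

We now describe abstractly what Lemma 4 can execute.

**Definition 2.** An *ordered program* has one register for each coordinate. Register $i$ holds an element $s_i$ of a finite totally ordered set $S_i$ and has a nondecreasing *address map* $\pi_i:S_i\to I_i$. The current address is $\pi(s)=(\pi_i(s_i))_i$.

The program is a fixed finite list of instructions. An instruction specifies a threshold $\theta\in[-1,1]$, new ordered sets $S_i'$ with address maps, and nondecreasing maps
$$\varphi_i:S_i\times\{0,1\}\to S_i',$$
where the product has the lexicographic order.

An *execution with tolerance $\gamma$* replaces each $s_i$ by $\varphi_i(s_i,\xi_i)$. Here $\xi_i=1$ if $\partial_if(\pi(s))<\theta-\gamma$, and $\xi_i=0$ if $\partial_if(\pi(s))>\theta+\gamma$. Otherwise the bit is arbitrary. The *size* of the program is the maximum of its length and the cardinalities of its register sets.

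**Lemma 5.** *For all $\varepsilon\in(0,1)$ and $H$, there are an ordered program and $\gamma\in(0,1)$ such that, for every $f\in\mathcal F_H$, every execution with tolerance $\gamma$ ends at an address $x$ with $f(x)\le f^*+\varepsilon$. If $\omega(r)=r$, then the size and $1/\gamma$ are bounded by a polynomial in $1/\varepsilon$ whose degree depends only on $n$.*

*Proof.* We use the classical reduction to nested one-dimensional problems (see Strongin and Sergeyev, 2000) and a discrete form of the envelope argument of Danskin (1966). The task is to implement them with order-preserving maps.

We construct a program $\Pi_i(\varepsilon)$ by induction on $i$. It leaves registers $i+1,\dots,n$ and their addresses $z$ unchanged. From any initial contents, it minimizes $f(\cdot,z)$ over $I_1\times\cdots\times I_i$ to within $\varepsilon$. The program $\Pi_0$ is empty.

For $i\ge1$, consider the $1$-Lipschitz function
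$$F(y)=\min_{u\in I_1\times\cdots\times I_{i-1}}f(u,y,z).$$
Put $M=\lceil1/\varepsilon\rceil$, $\eta=\varepsilon/(4M)$ and $r=\lceil3/\eta\rceil$. Take the least positive integer $k$ for which $h=|I_i|/(Mk)$ satisfies
$$h\le\eta/3,\qquad H\omega(h)\le\eta/3 .$$
Put $y_j=a_i+jh$ and $\varepsilon'=h\eta/3$. Let $\gamma$ be the smaller of $\eta/3$ and the tolerance of $\Pi_{i-1}(\varepsilon')$.

*Available operations.* We use register $i$ as a stack, ordered lexicographically with the top entry least significant. The following operations are nondecreasing:

- resetting the stack, or pushing a constant;
- applying a nondecreasing function to the top entry;
- merging an integer $s$ with a bit $\xi$ above it into $s+\xi$, or into $s+\xi\mathbf 1_{s=a}$ for a fixed $a$;
- merging two top bits by AND or by OR.

Any register may ignore the bit it receives. A constant address map places the coordinate at any point of $I_i$ without changing the stack.

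*Measuring a derivative.* At a fixed address with $\partial_if=g$, test the thresholds $l/r$ for $-r<l\le r$. The number $c$ of ones satisfies
$$|1-c/r-g|\le\gamma+1/r. \tag{11}$$

*Comparing two values.* Fix indices $j_0<j_1$ and push a counter equal to zero. For each $j_0<j<j_1$, set the address of register $i$ to $y_j$, run $\Pi_{i-1}(\varepsilon')$, and add the $2r$ measured bits to the counter. If $c$ is the final count, put
$$\Delta=h\,(j_1-j_0-1-c/r).$$

Let $u_j$ be the inner address returned at $y_j$, and let $g_j=\partial_if(u_j,y_j,z)$. With $e=\varepsilon'+hH\omega(h)$, we have
$$F(y_{j\pm1})\le f(u_j,y_j\pm h,z)\le F(y_j)\pm hg_j+e.$$
Hence
$$F(y_{j+1})-F(y_j)-e\le hg_j\le F(y_j)-F(y_{j-1})+e.$$
Both bounds telescope, and there are at most $1/(2h)$ terms. Using (11) and the Lipschitz bound on $F$, we get
$$\big|\Delta-(F(y_{j_1})-F(y_{j_0}))\big|\le h+\tfrac12\big(e/h+\gamma+1/r\big)\le\eta. \tag{12}$$
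Since $\Delta$ decreases with $c$, we may replace the counter by the bit $\mathbf 1_{\Delta\le\tau}$, for any fixed $\tau$.

*Selecting a minimizer.* Put $F_a=F(y_{ak})$ for $0\le a\le M$. Reset the stack to the single entry $s=0$. For $a=0,\dots,M-1$, compute
$$\zeta_a=\bigvee_{v>a}\ \bigwedge_{u\le a}\ \mathbf 1_{\Delta_{uv}\le(2a+1)\eta},$$
where $\Delta_{uv}$ is the above estimate of $F_v-F_u$. Then replace $(s,\zeta_a)$ by $s+\zeta_a\mathbf 1_{s=a}$. The stack holds at most $s$, two Boolean accumulators and one counter.

Repeated estimates of the same difference need not agree. Nevertheless, with $d_a=\min_{v>a}F_v-\min_{u\le a}F_u$, inequality (12) gives
$$\zeta_a=1\ \Longrightarrow\ d_a\le(2a+2)\eta,\qquad \zeta_a=0\ \Longrightarrow\ d_a>2a\eta .$$
The final $s$ is the first $a$ with $\zeta_a=0$, or $M$ if there is none.

Let $U=\min_{u<s}F_u$ and $V=\min_{v>s}F_v$, with $\min\emptyset=+\infty$. The implications for $a=s-1$ and $a=s$ give
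$$\min\{F_s,V\}\le U+2s\eta,\qquad V>\min\{U,F_s\}+2s\eta .$$
The first inequality is trivial when $s=0$, and the second when $s=M$.

If $F_s\le U$, the second inequality shows that $F_s=\min_aF_a$. If $F_s>U$, it shows that $V>U+2s\eta$, so $U=\min_aF_a$. The first inequality then forces $F_s\le U+2s\eta$. In both cases,
$$F_s\le\min_aF_a+2M\eta .$$

Finally, give register $i$ the address map $s\mapsto y_{sk}$ and run $\Pi_{i-1}(\varepsilon')$ once more. The total error is at most $1/(4M)+2M\eta+\varepsilon'\le\varepsilon$.

The construction makes $O(M^3/h)$ calls to $\Pi_{i-1}(\varepsilon')$ and uses $O(M^3r/h)$ further instructions. Register $i$ has $O(Mr/h)$ states. For $\omega(r)=r$, the quantities $\eta$ and $h$ are of order $\varepsilon^2$, and $\varepsilon'$ is of order $\varepsilon^4$. The polynomial bounds follow by induction. ∎

### A.4 Proof of Theorems 1 and 2

**Lemma 6.** *Fix $\varepsilon\in(0,1)$, $H$ and $Q_0$. There are $\bar\alpha,\beta\in(0,1)$, $q\ge2$ and $C_0$ with the following property. For each $\alpha\in(0,\bar\alpha]$, there is a run*
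$$Q_0<\cdots<Q_T\le C_0\alpha^{\beta-1},\qquad \alpha Q_T<\tfrac12 .$$
*If $\alpha_t\in[(1-1/q)\alpha,\alpha]$ throughout, then $w_T\in B$ for every $w_0\in B\cap Q_0^{-1}\mathbf Z^n$ and every $f$ with $\|\nabla f\|\le1$. If also $f\in\mathcal F_H$, then $f(w_T)\le f^*+2\varepsilon$.*

*Proof.* Take the program of Lemma 5, with size $N$, length $K$ and tolerance $\gamma$. Put $q=\lceil6/\gamma\rceil$. Let $P$ be the least multiple of $Q_0$ such that $\rho=(2N+3)/P$ satisfies
$$\rho\le\min_i|I_i|,\qquad H\omega(\rho)\le\gamma/2,\qquad n\rho\le\varepsilon .$$
Set $D=8qP$.

At each stage of the program, represent the $j$-th smallest state $s\in S_i$ by the *site*
$$\iota_i(s)=\frac1P\Big(\big\lceil P\min\{\pi_i(s),\,b_i-(2N+2)/P\}\big\rceil+2j\Big).$$
The sites lie in $[a_i+1/P,\,b_i-1/P]$ and increase by at least $2/P$ from one state to the next. Each is within $(2N+2)/P$ of its address.

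First apply Lemma 3 to send all of $I_i\cap Q_0^{-1}\mathbf Z$ to the site of the initial state of register $i$. By Assumption 1, these assignments form a single nondecreasing map.

For each instruction, the assignments
$$\iota_i(s)+\xi/P\ \longmapsto\ \iota_i'(\varphi_i(s,\xi))$$
also form a single nondecreasing map, where $\iota_i'$ denotes the new sites. Apply Lemma 4 to this map, with the threshold rounded to $q^{-1}\mathbf Z$. The cube in Lemma 4 lies within $\rho$ of the current address. Since $H\omega(\rho)+3/q\le\gamma$, the resulting bits form an execution with tolerance $\gamma$ whenever $f\in\mathcal F_H$.

Whatever the bits are, every coordinate ends within $\delta$ of a site, so $w_T\in B$. For $f\in\mathcal F_H$, the final iterate is within $\rho$ of an $\varepsilon$-optimal address. Hence $f(w_T)\le f^*+\varepsilon+n\rho\le f^*+2\varepsilon$.

It remains to check the smallness conditions. Let $u_k$ be $\alpha$ times the resolution after $k$ instructions. Then $u_0\le\Gamma\alpha Q_0$, and $u_{k+1}\le\Gamma^2\sqrt{u_k}$ whenever (6) holds at stage $k$. Put $\beta=2^{-K}$. For sufficiently small $\alpha$, induction gives
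$$u_k\le\Gamma^4(\Gamma\alpha Q_0)^{2^{-k}}\le\Gamma^4(\Gamma\alpha Q_0)^{\beta},\qquad 0\le k\le K.$$
Indeed, this bound implies (6) at stage $k$, because $\alpha^{\beta/2}\log(e/\alpha)\to0$. It also gives the hypothesis of Lemma 3 for the initial move and the stated bounds on $Q_T$. ∎

**Proof of Theorem 2.** We may assume $\varepsilon<1$. Apply Lemma 6 with $\varepsilon/2$, and keep the resolution constant after time $T$. By Lemma 1(a), the iterate no longer moves. ∎

**Proof of Theorem 1.** We build the schedule in epochs $k=1,2,\dots$ and hold between them. Before each epoch, the iterate lies in $B$ and the current resolution $Q$ satisfies $\alpha_tQ<\frac12$. This is true initially by assumption and afterward by Lemma 6. Since $\alpha_t$ is nonincreasing, we may hold for as long as we wish.

For epoch $k$, apply Lemma 6 with $\varepsilon=1/(k+1)$, $H=k$ and the current resolution. Put $\lambda=1-1/q$, and consider the finite time intervals
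$$J_j=\{t:\lambda^{j+1}<\alpha_t\le\lambda^j\},\qquad j\ge0 .$$
Since $\sum_j|J_j|\lambda^j\ge\sum_t\alpha_t=\infty$, infinitely many $j$ satisfy $|J_j|\ge\lambda^{-j}/j^2$.

For such a $j$, let $s$ be a middle element of $J_j$ and take $\alpha=\alpha_s$. The run of Lemma 6 has length at most
$$C_0\lambda^{-(j+1)(1-\beta)}=o(|J_j|).$$
For large $j$, it therefore fits in the second half of $J_j$, where $\alpha_t\in[\lambda\alpha,\alpha]$. Its length is also $o(s)$, since $s\ge|J_j|/2-1$. We can thus start epoch $k$ at a time $s_k$ after the end of the previous epoch, with length at most $2^{-k}s_k$.

Let $\mathcal T$ be the set of times outside the epochs. For $s_k\le T<s_{k+1}$, the fraction of the times below $T$ that lie in epochs is at most $\sum_{i\le k}2^{-i}s_i/s_k$. This tends to zero by dominated convergence, so $\mathcal T$ has density one.

Between epochs $k$ and $k+1$, every $f\in\mathcal F_H$ with $H\le k$ satisfies
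$$0\le f(w_t)-f^*\le\frac2{k+1}.$$
This proves the uniform limit. The time averages converge because all iterates lie in $[0,\frac12]^n$. If the minimizer is unique, compactness gives $w_t\to x^*$ along $\mathcal T$, which implies weak convergence of the empirical distribution. ∎

### A.5 Proof of Theorem 3

We use the standard device of hiding a well where the algorithm does not look (Nemirovski and Yudin, 1983; Stephens and Baritompa, 1998).

Let $f\ge0$ satisfy Assumption 2 with constants $L/2$ and $H/2$, and suppose $f$ vanishes on a nonempty open set $V\subset B$. We claim that its orbit is dense in $V$. Otherwise, subtract a small smooth bump supported in an unvisited ball of $V$. The new function lies in $\mathcal F_H$ and has the same orbit. It is nonnegative on that orbit and has a negative minimum on $B$, contrary to the hypothesis.

(a) Take $f=0$. The iterate stays fixed when $Q_t\mid Q_{t+1}$, and otherwise it moves by at most $1/(2Q_{t+1})$. If the sum were finite, the orbit would converge and could not be dense in $B$. In particular, $Q_t\to\infty$.

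(b) Take $f(x)=\psi(x_1)$, where $\psi\ge0$ is a nonzero smooth bump supported in the interior of $I_1$. Choose an interval $[c,c+2d]$, with $d>0$, on which $\psi'>0$. Scale $\psi$ down so that the claim applies and $\alpha_0\max|\psi'|\le d/2$. By the claim, the orbit visits both sides of the support infinitely often.

Suppose $\alpha_t\ge\alpha_\infty>0$. For large $t$, the rounding error is smaller than both $d/2$ and $\alpha_\infty\min_{[c,c+2d]}\psi'$. The first coordinate then moves by at most $d$ per step, and it cannot increase from a point of $[c,c+2d]$. Hence the orbit cannot leave the half-space $\{x_1\le c+2d\}$, a contradiction.

(c) By (a) and (b), the step lengths tend to zero. The orbit in (b) crosses the bump infinitely often, so $\limsup_tf(w_t)=\max\psi>0=f^*$. ∎

### A.6 Proof of Theorem 4

**(a)** Use the program and sites from Lemma 6 with accuracy $\varepsilon/2$. The numbers $K$, $D$ and $\log\Gamma$ are polynomially bounded in $1/\varepsilon$, with degrees depending only on $n$.

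This time we hold before the initial move and before every instruction. Put $\Lambda=\Gamma^8/\alpha_0^2$. At resolution $Q$, hold until the first time at which
$$\alpha_t\le\frac1{\Lambda Q\log^2(\Lambda Q)}.$$
Then perform the next run with $\alpha=\alpha_t$.

The function $\sqrt\alpha\log(e/\alpha)$ increases on $(0,1/e]$. Therefore the left side of (6) is at most $4\Gamma^3/\sqrt\Lambda\le1$.

Each run, including the initial move, ends at a resolution $Q'\le\Gamma^2\sqrt{Q/\alpha}$ and has fewer than $Q'$ steps. Since $p\le1$, we have $1/\alpha_{t+1}-1/\alpha_t\le1/\alpha_0$. During the run it follows that
$$\frac\alpha{\alpha_t}\le1+\frac{\alpha Q'}{\alpha_0}\le1+\Gamma^{-2}\le1+\frac1q .$$
So Lemmas 3 and 4 apply, and (7) permits the next hold. The correctness argument of Lemma 6 is unchanged.

Let $V_k$ be the value of $1/\alpha$ at the start of run $k$, for $0\le k\le K$. At the end of that run, $Q'\le V_k$ and $1/\alpha_t\le2V_k$. Since $\alpha_{t+1}\ge\alpha_t/2$, the holding rule gives
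$$V_{k+1}\le2\Lambda V_k\log^2(\Lambda V_k).$$
With $\ell_k=\log(\Lambda V_k)$, this implies
$$\ell_{k+1}\le\ell_k+2\log\ell_k+\log(2\Lambda)\le\Big(\sqrt{\ell_k}+\sqrt{\log(2\Lambda)}\Big)^2 .$$
As $\ell_0=O(\log\Lambda)$, we obtain $\ell_K=O(K^2\log\Lambda)$. Finally, $Q_T\le V_K$ and $(T+1)^p\le2\alpha_0V_K$, which proves the bound.

**(b)** Let $z_0,\dots,z_T$ be the orbit of $f=0$. It moves only when the resolution takes a new value $Q\ge2$, and then by at most $1/(2Q)$. Its length therefore satisfies
$$\sum_{t<T}\|z_{t+1}-z_t\|\le\log\min\{T+1,Q_T\}. \tag{13}$$

Fix a smooth function $\chi:\mathbf R^n\to[0,1]$ supported in $(-1,1)^n$, with $\chi(0)=1$. Put $r=C_1\sqrt\varepsilon$. If $C_1$ is large enough and $\varepsilon$ is small, every function
$$f_y(x)=-2\varepsilon\,\chi\big((x-y)/r\big),\qquad y\in B,$$
belongs to $\mathcal F_H$.

The orbit $z_0,\dots,z_T$ must meet each cube $y+(-r,r)^n$. Otherwise it is also the orbit of $f_y$, and $f_y(z_T)=0>f_y^*+\varepsilon$.

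Choose the centers $y\in B$ on a lattice of spacing $3r$. This gives at least $c_1r^{-n}$ cubes at mutual distance at least $r$, where $c_1>0$ depends only on $B$. The orbit thus has length at least $(c_1r^{-n}-1)r$. Together with (13), this proves the claim. ∎
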